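# A Short Proof of Linear-Time Checkpoint Selection for Backward Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a deep network requires a large amount of memory for intermediate results. Rematerialization stores only some of these results, the *checkpoints*, and recomputes the others during the backward phase. Hong, Tsai, Wang, Liu and Wu modeled the memory that PyTorch uses in this process, and showed that the checkpoints with the least peak memory for a chain of $n$ layers can be found in $O(n)$ time. In this paper, we give a simpler algorithm and a simpler proof. We start from the same recursion and solve it by repeating one comparison. One outcome discards the last candidate for the next checkpoint permanently, and the other reduces the recursion to a minimum over a sliding window. The proof is self-contained, allows arbitrary nonnegative data sizes, and produces an optimal checkpoint set together with its cost.

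## 1. Introduction

### 1.1 The Memory Pressure Problem

The backward phase of training needs the layer outputs computed in the forward phase, and these outputs may not fit in GPU memory together. A standard remedy is to store a subset of them and recompute the rest [1]. Since the outputs differ in size, the peak memory depends on which subset is stored.

Hong et al. [4] derived an objective function for this choice from the behavior of PyTorch, and named its minimization the *dynamic checkpoint selection problem*. Their main result [4, Theorem 3] is that the problem can be solved in $O(n)$ time. Their proof locates the crossing of an increasing function with a sorted queue, and then follows this crossing from one layer to the next.

We prove the same theorem without sorting the candidates or following an optimal index. Correctness comes from two observations, one for each outcome of a single comparison. The time bound comes from a pointer that only moves left and a standard sliding-window technique, whose proof we include.

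### 1.2 Memory Usage of Backward Propagation

A chain of $n$ layers has an input $d_0$ and outputs $d_1,\dots,d_n$. The forward phase retains only the checkpoints. The backward phase then handles the *segments* between consecutive checkpoints, from the last to the first.

In the model of [4], three things occupy memory when work begins on the segment between checkpoints $d_i$ and $d_j$:

- all checkpoints up to and including $d_j$;
- the recomputed outputs $d_{i+1},\dots,d_{j-1}$;
- a gradient buffer as large as the largest of $d_i,\dots,d_{j-1}$.

We take this model as given.

## 2. Related Work

### 2.1 Selecting checkpoints for minimum memory

Chen et al. [1] showed that $O(\sqrt n)$ memory suffices for $n$ layers of equal size, at the price of one more forward pass. Feng and Huang [2] optimized the checkpoints for unequal sizes and general computation graphs. Their objective is the total checkpoint size plus the size of the largest segment. Theorem 1 of [4] concerns that objective, which we do not treat here.

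The closest work to ours is Section 4.2 of [4], which contains the only earlier proof of the linear bound that we know. That proof uses four lemmas:

1. The cost of a segment increases with its right end.
2. A queue of subproblem values remains sorted.
3. The indices outside this queue can be ignored.
4. The optimal index is monotone in the layer.

The algorithm searches for the crossing of the segment cost with the queue, and tries a candidate on each side. Its pointer can move in both directions, so the analysis also bounds the total movement.

One step of that analysis needs a further argument. Line 10 of [4, Algorithm 6] shortens a range, and the proof obtains the new cost by tracking the sum and the maximum of the range. These two numbers do not determine the new maximum, as deleting the last entry of $(2,2,5)$ and of $(1,3,5)$ shows. A sliding-window structure such as our Lemma 3 repairs this step, but is then needed in addition to the four lemmas.

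### 2.2 Discarding candidates and aggregating windows

Discarding dominated candidates is a classical way to speed up a dynamic program, used for example by Hirschberg and Larmore [3]. Scanning with two pointers that never move back is folklore. Our Lemma 3 is the known Two-Stacks technique, in the form presented by Tangwongsan, Hirzel and Schneider [5, Sections 3 and 4], who also describe its origins.

### 2.3 Summary

The problem, the recursion, the monotonicity of the segment cost and the idea of a leftward search are due to Hong et al. Our Lemma 1 is a dominance argument of the same kind as their Lemma 3, but with a different test. They compare two subproblem values, whereas we compare a subproblem value with a segment cost. Our contribution is this test, together with the observation that its failure settles the minimization (Lemma 2). Table 1 compares the two proofs.

| Ingredient | [4] | This paper |
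|---|:-:|:-:|
| Recursion and monotone segment cost | ✓ | ✓ |
| Dominance argument | ✓ | ✓ |
| Sorted queue and its invariant | ✓ | |
| Monotonicity of the optimal index | ✓ | |
| Accounting for a pointer that moves both ways | ✓ | |
| Finding the minimizer | crossing search, then two candidates | one identity |
| Sliding-window structure | needed, not given | Lemma 3 |

*Table 1: The ingredients of the two linear-time proofs.*

## 3. Dynamic Checkpoint Selection Problem

### 3.1 Problem Definition

Let $n\ge1$. From now on $d_0,\dots,d_n$ denote the data sizes, which are arbitrary nonnegative numbers. An addition or a comparison takes unit time. For $0\le i<j\le n$, define

$$
U(i,j)=\sum_{k=i+1}^{j}d_k+\max_{i\le k<j}d_k. \tag{1}
$$

A *checkpoint set* is a set $C\subseteq\{0,\dots,n\}$ that contains $0$ and $n$. If $i<j$ are consecutive elements of $C$, the three items of Section 1.2 add up to

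$$
\sum_{c\in C,\ c\le i}d_c+U(i,j). \tag{2}
$$

This is the quantity called $m(j)$ in [4]. The *peak* of $C$ is the largest value of (2) over its segments. The dynamic checkpoint selection problem asks for a checkpoint set with the least peak.

Enlarging a range of nonnegative numbers decreases neither its sum nor its maximum. Hence

$$
U(i,j)\le U(h,p)\qquad\text{whenever } h\le i<j\le p. \tag{3}
$$

### 3.2 Dynamic Programming

For $i<n$, let $M(i)$ be the least peak for the sequence $(d_i,\dots,d_n)$, and let $M(n)=d_n$. To shorten the notation, put

$$
V(i,j)=\max\bigl(M(j),\,U(i,j)\bigr).
$$

Consider a checkpoint set for $(d_i,\dots,d_n)$ in which $j$ follows $i$. Its first segment uses memory $d_i+U(i,j)$. Each later segment uses exactly $d_i$ more than it does in the sequence $(d_j,\dots,d_n)$. The least peak for this choice of $j$ is therefore $d_i+V(i,j)$. This also holds for $j=n$, where there is no later segment, because $M(n)\le U(i,n)$. We obtain the recursion

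$$
M(i)=d_i+\min_{i<j\le n}V(i,j). \tag{4}
$$

The optimal peak is $M(0)$, and following minimizers of (4) from $0$ to $n$ gives an optimal checkpoint set. The pseudocode in [4] starts the sequence at index $1$ and returns $M(1)$. We compute every $M(i)$, so both conventions are covered.

## 4. Linear Time

We evaluate (4) for decreasing $i$, and keep a pointer $p>i$ to the last candidate not yet discarded. The *window* consists of the indices strictly between $i$ and $p$. Let

$$
L(i,p)=\min_{i<k<p}M(k),
$$

with $L(i,p)=\infty$ if the window is empty. Comparing $L(i,p)$ with $U(i,p)$ leads to two observations.

### 4.1 The First Observation

If $L(i,p)$ is the smaller value, the candidate $p$ is never needed again.

**Lemma 1.** *If $L(i,p)<U(i,p)$, there is an index $k$ with $i<k<p$ such that $V(h,k)\le V(h,p)$ for every $h\le i$.*

*Proof.* Choose $k$ in the window with $M(k)<U(i,p)$. By (3), both $M(k)$ and $U(h,k)$ are at most $U(h,p)$. Hence $V(h,k)\le U(h,p)\le V(h,p)$. ∎

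### 4.2 The Second Observation

Otherwise, all remaining candidates can be charged the same segment cost.

**Lemma 2.** *If $L(i,p)\ge U(i,p)$, then $V(i,j)=\max\bigl(M(j),U(i,p)\bigr)$ for all $i<j\le p$.*

*Proof.* For $j=p$ this is the definition. For $j<p$ we have $M(j)\ge U(i,p)\ge U(i,j)$ by the hypothesis and (3), so both sides equal $M(j)$. ∎

In this case, a candidate with the smallest $M(j)$ also has the smallest $V(i,j)$.

### 4.3 The Sliding Window

The next lemma is used only for the running time. Let $\oplus$ be an associative and commutative operation that has an identity and takes constant time, such as sum, maximum or minimum. The *aggregate* of a collection of items is their combination under $\oplus$. The aggregate of no items is the identity.

**Lemma 3** (Two-Stacks, see [5]). *On an initially empty first-in first-out queue, any $N$ insertions, deletions and requests for the aggregate of the queue can be performed in $O(N)$ total time.*

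*Proof.* Split the queue into an old part and a new part. For the new part, store its aggregate. With each old item, store the aggregate of that item and all old items that arrived after it.

A request combines the value at the oldest old item, if there is one, with the aggregate of the new part. An insertion adds an item to the new part and updates one value. A deletion removes the oldest old item, which leaves all other stored values valid.

If a deletion finds the old part empty, we first declare every item old, compute their values in one pass from newest to oldest, and reset the aggregate of the new part. Each item takes part in at most one such pass. All other work takes constant time per operation. ∎

### 4.4 The Linear Time Algorithm

Algorithm 1 applies the first observation as long as it can, and then applies the second.

**Algorithm 1: Dynamic Checkpoint Selection**

```text
Require: data sizes d_0, ..., d_n
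Ensure:  the least peak and a checkpoint set that attains it

1  M(n) ← d_n;  p ← n
2  for i ← n−1 down to 0 do
3      while L(i,p) < U(i,p) do p ← p−1
4      next(i) ← an index j, i < j ≤ p, with the smallest M(j)
5      M(i) ← d_i + max(M(next(i)), U(i,p))
6  return M(0) and {0, next(0), next(next(0)), ..., n}
```

**Theorem 1.** *For a network of $n$ layers, Algorithm 1 solves the dynamic checkpoint selection problem in $O(n)$ time.*

*Proof.* We begin with correctness. Since $L(i,i+1)=\infty$, line 3 always stops with $p>i$. We claim that during iteration $i$:

- the values $M(j)$ with $j>i$ are correct;
- for every $h\le i$, the minimum in the recursion (4) for $M(h)$ is attained at some index $j\le p$.

Both statements hold at the start, when $i=n-1$ and $p=n$. By Lemma 1, each decrement of $p$ preserves the second. When line 3 stops, Lemma 2 shows that $\mathrm{next}(i)$ minimizes $V(i,j)$ over $i<j\le p$, and hence over $i<j\le n$. The same lemma shows that line 5 assigns $d_i+V(i,\mathrm{next}(i))$, which is the correct $M(i)$. Thus the claim passes to the next iteration, and line 6 returns an optimal solution.

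We now bound the time. The pointer $p$ only decreases, so the test in line 3 is made at most $2n$ times. The window is a first-in first-out queue that starts empty. Passing from $i$ to $i-1$ inserts the index $i$, whose value $M(i)$ has just been computed. Passing from $p$ to $p-1$ deletes the oldest index, $p-1$.

We use Lemma 3 to maintain three aggregates over the indices $k$ in the window:

- the sum $S$ of the $d_k$;
- the maximum $D$ of the $d_k$;
- the lexicographic minimum of the pairs $(M(k),k)$.

For an empty window these are $0$, $0$ and $(\infty,\infty)$. The first two give

$$
U(i,p)=S+d_p+\max(d_i,D).
$$

The third gives $L(i,p)$, and one comparison with $M(p)$ then gives $\mathrm{next}(i)$. The algorithm therefore makes $O(n)$ queue operations and $O(n)$ other steps, which take $O(n)$ time in total. ∎

## 5. Example

Table 2 traces Algorithm 1 on $(d_0,\dots,d_6)=(2,3,1,2,1,4,1)$, starting from $M(6)=1$. Ties in line 4 go to the smaller index.

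| $i$ | $p$ | $L(i,p)$ | $U(i,p)$ | Action |
|:-:|:-:|:-:|:-:|---|
| 5 | 6 | $\infty$ | 5 | $\mathrm{next}(5)=6,\ M(5)=9$ |
| 4 | 6 | 9 | 9 | $\mathrm{next}(4)=6,\ M(4)=10$ |
| 3 | 6 | 9 | 10 | discard 6 |
| 3 | 5 | 10 | 7 | $\mathrm{next}(3)=5,\ M(3)=11$ |
| 2 | 5 | 10 | 9 | $\mathrm{next}(2)=5,\ M(2)=10$ |
| 1 | 5 | 10 | 11 | discard 5 |
| 1 | 4 | 10 | 7 | $\mathrm{next}(1)=2,\ M(1)=13$ |
| 0 | 4 | 10 | 10 | $\mathrm{next}(0)=2,\ M(0)=12$ |

*Table 2: One row for each test in line 3.*

The algorithm returns the checkpoint set $\{0,2,5,6\}$. By (2), its three segments use memory $9$, $12$ and $12$, in agreement with $M(0)=12$.

## 6. Conclusion and Future Work

We have proved the linear-time theorem of Hong et al. by comparing the smallest subproblem value in a window with the cost of the segment that spans it. Each comparison either removes a candidate or completes a subproblem.

Lemmas 1 and 2 use no property of $U$ other than (3). The same method therefore solves recursion (4) in linear time for any segment cost that satisfies (3) and can be computed in constant time from the two endpoints and a fixed number of window aggregates. It would be useful to learn whether the memory behavior of other training platforms can be described by costs of this form.

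## References

[1] Chen, T., Xu, B., Zhang, C., Guestrin, C., 2016. Training deep nets with sublinear memory cost. arXiv:1604.06174.

[2] Feng, J., Huang, D., 2021. Optimal gradient checkpoint search for arbitrary computation graphs, in: Proceedings of the IEEE/CVF Conference on Computer Vision and Pattern Recognition, pp. 11433–11442.

[3] Hirschberg, D.S., Larmore, L.L., 1987. The least weight subsequence problem. SIAM Journal on Computing 16, 628–638.

[4] Hong, D.-Y., Tsai, T.-H., Wang, N., Liu, P., Wu, J.-J., 2025. GPU memory usage optimization for backward propagation in deep network training. Journal of Parallel and Distributed Computing, article 105053. doi:10.1016/j.jpdc.2025.105053. Our references to numbered statements follow arXiv:2502.12499.

[5] Tangwongsan, K., Hirzel, M., Schneider, S., 2020. In-order sliding-window aggregation in worst-case constant time. arXiv:2009.13768.
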